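\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\AMNV}{\textsc{AtMost-NValue}\xspace}
\newcommand{\NV}{\textsc{NValue}\xspace}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\post}{\mathsf{post}}

\begin{document}

\title{A Kernel of Linear Size for NValue Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far polynomial-time preprocessing can shrink an \AMNV
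constraint whose domains have $k$ holes. Gaspers and Szeider obtained a
kernel with $O(k^2)$ variables and domain values. We obtain a kernel
whose size, the total number of variables, values and holes, is $O(k)$.
In this measure the bound is optimal up to a constant factor unless
$\mathrm{P}=\mathrm{NP}$. The algorithm is deterministic, and its running
time is linear in the input size plus $k(\log k)^{O(1)}$. A kernel of size
$O(k)$ for \NV follows in polynomial time. Our kernel may have more holes
than the input, by a constant factor. We also show that quadratic size
is unavoidable for preprocessing that keeps the intervals of the domains
with holes in their order and preserves which sets of them can be hit
together.
\end{abstract}

\section{Introduction}

Constraint solvers simplify their input before and during search.
Kernelization makes it possible to prove how much such simplification
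achieves: one asks for a polynomial-time reduction to an equivalent
instance whose size depends only on a structural parameter. For many
reasoning problems in AI, Gaspers and Szeider~\cite{GS14} showed that
the dependence cannot be polynomial unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Their main positive result
concerns the global constraint \AMNV, which bounds the number of distinct
values taken by a set of variables.

Consistency of \AMNV is NP-complete~\cite{BHHKW06}, but it is easy if
all domains are intervals~\cite{Beldiceanu01}. Bessi\`ere et
al.~\cite{BHHKQW08} therefore proposed the number $k$ of \emph{holes} in
the domains as a parameter, and proved fixed-parameter tractability.
Gaspers and Szeider~\cite{GS11,GS14} then gave a linear-time reduction
to $O(k^2)$ variables and $O(k^2)$ values. We know of no smaller kernel
in the literature. As in their work, the \emph{size} $|\II|$ of an
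instance $\II$ counts its variables, values and holes.

We prove the following results.
\begin{enumerate}
\item \AMNV has a kernel of size $O(k)$, computable in time
  $O(|\II|)+k(\log k)^{O(1)}$ (Theorem~\ref{thm:main}). In strictly linear
  time we reach size $k(\log k)^{O(1)}$ (Corollary~\ref{cor:linear}).
  For \NV we reach size $O(k)$ in polynomial time
  (Corollary~\ref{cor:nvalue}).
\item \AMNV has no kernel of size $o(k)$ unless $\mathrm{P}=\mathrm{NP}$
  (Proposition~\ref{prop:opt}).
\item Suppose a reduction keeps the intervals of the domains with holes
  in their order, and preserves which sets of them can be hit together.
  Then it needs size $\Omega(k^2)$ in the worst case
  (Proposition~\ref{prop:quad}).
\end{enumerate}
The last result leads us to a method different from the reduction rules
of~\cite{GS14}. We describe the joint effect of all interval domains by
a nondeterministic circuit of size $O(k)$, and translate the circuit
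back into a constraint. This has a price. The earlier kernel creates no
holes, whereas ours may multiply their number by a constant, and our
constants are far too large for practical use.

The difficulty is that the interval domains can express an arbitrary
permutation of $\Theta(k)$ elements. A circuit of size $O(k)$ must then
hold $\Omega(\log k)$ bits per gate in its wiring, and it must read this
information in many places at once. We achieve this with a theorem on
simultaneous table lookups (Theorem~\ref{thm:lookup}).

Several ingredients come from earlier work. Rewriting interval
constraints as inequalities between prefix sums is
classical~\cite{VW62}. Lemma~\ref{lem:labels} adapts the distance labels
of Gavoille and Paul for proper interval graphs~\cite{GP08}. Passing
through another problem and reducing back is a standard way to obtain
kernels~\cite{BTY11}, and Sheng and Xiao~\cite{SX26} recently used CNF
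encodings in a kernel for $d$-\textsc{Hitting Set}. Storing a table in
the wiring of a circuit goes back to Lupanov~\cite{Lupanov58}, and
sharing one circuit among many evaluations to Uhlig~\cite{Uhlig74}. We
spread lookups along lines of a Reed--Muller code, as in the batch codes
of Ishai et al.~\cite{IKOS04}. Results close to
Theorem~\ref{thm:lookup} are the multiselection circuits of Holmgren and
Rothblum~\cite{HR24} and the encodings of Krapivin, Przybocki and
Subercaseaux~\cite{KPS26}. The former take the table as input, so their
size is at least its number of bits. The latter count clauses of
unbounded width, and a wide clause turns into a domain that can have
many holes.

\subsection*{Outline}

Section~\ref{sec:background} fixes the terminology, and
Section~\ref{sec:tools} states the tools for building small circuits.
Section~\ref{sec:nvalue} contains the lower bounds and the kernel. We
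close with open questions in Section~\ref{sec:conclusion}. The lookup
theorem is proved in Appendix~\ref{app:lookup}.

\section{Formal Background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$ and $(u,v]=\{u+1,\dots,v\}$. Logarithms are
binary, and $\Ot(n)$ stands for $O(n\log^c(n+1))$ with a constant $c$.
Running times refer to a RAM with words of logarithmic length. A set
\emph{hits} another set if the two intersect, and it hits a family if it
hits every member.

A \emph{kernelization} maps, in polynomial time, an instance of a
problem with parameter $k$ to an instance of the same problem that has
the same answer and whose size is bounded by a function of~$k$. Its
output is called a \emph{kernel}.

A \emph{verifier} is a Boolean circuit of fan-in at most two whose
sources are constants, input bits and \emph{guessed} bits. It
\emph{accepts} an input if some setting of the guessed bits makes it
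output~$1$. It is a verifier \emph{for} the set of inputs it accepts. Its
\emph{size} is its number of nodes. We use freely that adding or
comparing $w$-bit numbers takes $O(w)$ gates, and that a decoder or a
multiplexer with $\beta$ address bits takes $O(2^\beta)$ gates.

\section{Tools for Small Verifiers}\label{sec:tools}

A single Boolean function of $\beta$ bits may need
$\Omega(2^\beta/\beta)$ gates. Our main tool says that a large number of
such functions can be verified at a much lower cost per function, even
if they are unrelated.

\begin{theorem}\label{thm:lookup}
Let $\ell\ge1$ be a power of two, let $\beta\ge\max\{1,20\log^2\ell\}$,
and let $f_1,\dots,f_q:\{0,1\}^\beta\to\{0,1\}$ be given by their truth
tables. The set of all tuples
$(x_1,\dots,x_q,f_1(x_1),\dots,f_q(x_q))$ has a verifier of size
\[O(q2^\beta/\ell+8^\ell),\]
which can be computed in time $O((q2^\beta+8^\ell)\,\ell^{O(1)})$.
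\end{theorem}

The proof, given in Appendix~\ref{app:lookup}, uses the following result
of Haxell.

\begin{theorem}[\cite{Haxell01}]\label{thm:haxell}
Let the vertices of a graph of maximum degree at most $\Delta$, where
$\Delta\ge 1$, be partitioned into classes of size at least $2\Delta$.
Then some independent set contains one vertex from every class.
\end{theorem}

We will also have to evaluate many disjunctions over ranges.

\begin{lemma}\label{lem:ranges}
Given $t$ intervals $Q_1,\dots,Q_t\subseteq[m]$, we can construct in time
$\Ot(m+t)$ a circuit of size $O(m+t)$ that maps $e\in\{0,1\}^m$ to the
bits $\bigvee_{i\in Q_j}e_i$, $j\in[t]$.
\end{lemma}
\begin{proof}
Pad $e$ with zeros so that $m$ is a power of two, and split $[m]$
recursively into halves, called blocks. For each block of length
$2^\lambda$, compute whether it contains a $1$, and the offsets of its
first and its last~$1$. This takes $O(\lambda+1)$ gates, given the same
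data for its halves. Split each of the two offsets into a high and a low
part of at most $\lceil\lambda/2\rceil$ bits. For each part $x$ and each
possible value $c$ of it, compute whether $x=c$ and whether $x<c$. A
decoder and a chain of disjunctions do this with $O(2^{\lambda/2})$
gates. So far we have used
$\sum_\lambda(m/2^\lambda)\,O(2^{\lambda/2})=O(m)$ gates.

Now an offset can be compared with any constant by $O(1)$ gates. Hence
$O(1)$ gates tell whether a given prefix or suffix of a block contains
a~$1$. Every $Q_j$ is a singleton or the union of a suffix of one block
and a prefix of another.
\end{proof}

\section{NValue Constraints}\label{sec:nvalue}

Let $X$ be a set of variables, where each $x\in X$ has a nonempty domain
$\dom(x)$ inside an ordered set of values $D$. We identify $D$ with
$[d]$. The constraint \AMNV requires the variables to take at most $N$
distinct values. In the constraint \NV, $N$ is a further variable, and it
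must equal the number of distinct values taken in~$X$. A constraint is
\emph{consistent} if it can be satisfied.

Each domain is given by the endpoints of its maximal intervals. A domain
with $j+1$ such intervals has $j$ \emph{holes}. We study the following
problem.
\begin{quote}
\AMNV-\textbf{Cons}(holes)

\emph{Instance:} $\II=(X,D,\dom,N)$, where $N$ is an integer.

\emph{Parameter:} The total number $k$ of holes in the domains.

\emph{Question:} Does some set of at most $N$ values hit all domains?
\end{quote}
The size of the instance is $|\II|=|X|+|D|+k$. Following~\cite{GS14}, we
call an interval of a domain \emph{required} if it is the whole domain,
and \emph{optional} otherwise. There are at most $2k$ optional intervals.

It is convenient to forget which optional intervals belong to the same
variable. An \emph{interval system} $(d,\RR,N;J_1,\dots,J_t)$ consists of
a family $\RR$ of required intervals in $[d]$, an integer $N$, and
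$t\ge1$ optional intervals $J_1,\dots,J_t\subseteq[d]$. A subfamily $K$
of the optional intervals is \emph{feasible} if some set of at most $N$
values hits both $\RR$ and~$K$. Such a set is a \emph{witness} for~$K$.

\subsection{Kernel Lower Bounds}

Since the size counts the holes, the usual iteration argument rules out
sublinear kernels.

\begin{proposition}\label{prop:opt}
Unless $\mathrm{P}=\mathrm{NP}$, no kernelization for
\textup{\AMNV-\textbf{Cons}(holes)} has output size less than $k$ for all
sufficiently large~$k$.
\end{proposition}
\begin{proof}
Such an algorithm decreases the parameter whenever it exceeds some
constant $k_0$. Apply it until at most $k_0$ holes remain. There are at
most $k$ rounds, and all intermediate instances have size less than~$k$.
Then try the at most $2^{k_0}$ ways of choosing one interval from each
domain, and solve each case greedily. This decides an NP-complete problem
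in polynomial time.
\end{proof}

Our second bound is unconditional. It shows that the required intervals
cannot in general be replaced by a subquadratic number of other
intervals.

\begin{proposition}\label{prop:quad}
For every $m\ge3$ there is an interval system with $3m$ pairwise disjoint
optional intervals and the following property. Consider any system whose
optional intervals are pairwise disjoint, appear in the same order, and
have the same feasible subfamilies. Then it has at least $m(m-2)$ values
and at least $m(m-5)$ required intervals.
\end{proposition}
\begin{proof}
Let $N=m+2$ and $d=mN$, and let $\RR$ consist of all intervals of $m$
values. Write $\langle b,r\rangle=(b-1)m+r$ for $b\in[N]$ and $r\in[m]$.
A set of at most $N$ values hits $\RR$ if and only if it has the form
$\{\langle b,r_b\rangle:b\in[N]\}$ with $r_1\ge\dots\ge r_N$. The
optional intervals are
\[A_i=\{\langle1,i\rangle\},\qquad C_i=\{\langle N-i,i\rangle\},\qquad
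B_i=\{\langle N,i\rangle\}\qquad(i\in[m]).\]
Then $\{A_i,B_j\}$ is feasible exactly when $i\ge j$, no pair
$\{A_i,A_j\}$ with $i\neq j$ is feasible, and $\{A_m,C_1,\dots,C_m\}$ is
feasible.

Consider a second system as in the statement, with required intervals
$\RR'$ and bound $N'$. We use the same names for its optional intervals.
Any set that hits $\RR'$ and some $A_i$ has at least $N'$ values, since
otherwise one more value would give a witness for a pair $\{A_i,A_j\}$.

Let $W$ be the smallest interval containing $C_1,\dots,C_m$. It lies
between the $A_i$ and the $B_i$. Let $S^*$ be a witness for
$\{A_m,C_1,\dots,C_m\}$, and let $S_i$ be a witness for $\{A_i,B_i\}$. By
deleting useless values and moving the others to the right, we may assume
that $S_i$ consists of right endpoints of intervals. The union of
$S^*\setminus W$, $S_i\cap W$ and the two ends of $W$ hits $\RR'$ and
$A_m$, so it has at least $N'$ values. As $|S^*\cap W|\ge m$, we get
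$|S_i\cap W|\ge m-2$.

Suppose that $v\in S_i\cap S_j\cap W$ with $i<j$. Exchange the parts of
$S_i$ and $S_j$ to the right of~$v$. Both new sets hit $\RR'$. One hits
$A_i$ and $B_j$, so it has more than $N'$ values. The other hits $A_j$,
so it has at least $N'$ values. This contradicts $|S_i|+|S_j|\le2N'$.
Thus the sets $S_i\cap W$ are disjoint, and there are at least $m(m-2)$
distinct right endpoints. At most $3m$ of them come from optional
intervals.
\end{proof}

\subsection{A Linear Kernel}

We now state the main result. Instances with $k\le1$ are solved in linear
time by at most two runs of the greedy algorithm.

\begin{theorem}\label{thm:main}
An \AMNV constraint $\II$ with $k\ge2$ holes can be transformed
deterministically, in time $O(|\II|)+\Ot(k)$, into an \AMNV constraint
$\II'$ with $O(k)$ variables, $O(k)$ values and $O(k)$ holes, such that
$\II'$ is consistent if and only if $\II$ is. Every domain of $\II'$ has
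exactly two values.
\end{theorem}

We derive it from the next theorem, which should be compared with
Proposition~\ref{prop:quad}.

\begin{theorem}\label{thm:system}
For every interval system $(d,\RR,N;J_1,\dots,J_t)$, the characteristic
vectors of the feasible subfamilies have a verifier of size $O(t)$. It
can be computed in time $O(d+|\RR|)+\Ot(t)$.
\end{theorem}

Fix an interval system. For $0\le u\le v\le d$, let $\alpha(u,v)$ be the
largest number of pairwise disjoint required intervals inside $(u,v]$.
The greedy algorithm shows that $\alpha(u,v)$ values suffice to hit all
required intervals inside $(u,v]$. We first describe $\alpha$ by two
labels per value.

\begin{lemma}\label{lem:labels}
In time $O(d+|\RR|)$ we can compute integers $h(v)$ and pairwise distinct
rationals $0<\theta(v)<1$, for $0\le v\le d$, such that for all $u<v$,
\[\alpha(u,v)=\begin{cases}h(v)-h(u)-1&\text{if }\theta(u)<\theta(v),\\
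h(v)-h(u)&\text{otherwise.}\end{cases}\]
\end{lemma}
\begin{proof}
Let $f(v)$ be the largest $u\ge0$ such that $(u,v]$ contains a required
interval, and let $f(v)=-1$ if there is none. The function $f$ is
nondecreasing, satisfies $f(v)<v$, and can be computed by one scan. For
$j\ge1$, the range $(u,v]$ contains $j$ disjoint required intervals if
and only if $f(v)\ge u$ and $(u,f(v)]$ contains $j-1$ of them. Hence
$\alpha(u,v)$ is the largest $j$ with $f^j(v)\ge u$.

Regard $f$ as the parent function of a tree on $\{-1,0,\dots,d\}$ with
root $-1$. Let $h(v)$ be the depth of $v$. Let $\rho(v)$ be its preorder
number, where the root has number $0$ and children are visited in
increasing order. Since $f$ is nondecreasing, induction shows that $h$ is
nondecreasing, and that $\rho$ is increasing on the nodes of any one
depth.

Let $u<v$ and $j=h(v)-h(u)$, and let $v'=f^j(v)$, which has the same
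depth as~$u$. Nodes of greater depth are larger than $u$, and nodes of
smaller depth are smaller than~$u$. If $v'\ge u$, then $\alpha(u,v)=j$
and $\rho(v)>\rho(u)$. If $v'<u$, then $\alpha(u,v)=j-1$, and the whole
subtree of $v'$ is visited before $u$, so $\rho(v)<\rho(u)$. It remains
to put $\theta(v)=1-\rho(v)/(d+2)$.
\end{proof}

\begin{example}
Let $d=6$ and let $\RR$ consist of all intervals of three values. The
depths of $0,\dots,6$ are $1,1,1,2,2,2,3$, and these nodes are visited in
the order $0,3,6,1,4,2,5$. As $6$ is visited before $1$, we get
$\alpha(1,6)=3-1-1=1$. \hfill$\dashv$
\end{example}

Let $0=p_0<p_1<\dots<p_m=d$ enumerate the set consisting of $0$, $d$, and
the numbers $u,v$ for all optional intervals $(u,v]$. Then $m\le2t+1$.
We call $(p_{i-1},p_i]$ the $i$th \emph{segment}. Every optional interval
is a union of consecutive segments. Put $h_i=h(p_i)$ and
$\theta_i=\theta(p_i)$. For $\delta\in\{-1,0,1,2\}^m$, write $z_0=0$ and
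$z_i=\delta_1+\dots+\delta_i$. We call $\delta$ \emph{steady} if
\begin{equation}\label{eq:steady}
z_i+\theta_i<z_j+\theta_j+1\qquad\text{for all }0\le i<j\le m.
\end{equation}
The next lemma shows that two bits per segment describe a witness well
enough.

\begin{lemma}\label{lem:char}
A subfamily $K$ is feasible if and only if there is a vector
$\delta\in\{-1,0,1,2\}^m$ such that
\begin{enumerate}
\item[(a)] $\delta$ is steady,
\item[(b)] $z_m+h_m-h_0\le N$, and
\item[(c)] every interval in $K$ contains a segment whose index $i$
  satisfies $\delta_i+h_i-h_{i-1}\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the substitution $y_i=z_i+h_i-h_0$. As the $z_i$ are integers,
the inequality in~\eqref{eq:steady} says that $z_i-z_j\le1$ if
$\theta_i<\theta_j$, and that $z_i-z_j\le0$ otherwise. By
Lemma~\ref{lem:labels}, condition~\eqref{eq:steady} is therefore
equivalent to
\begin{equation}\label{eq:y}
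y_j-y_i\ge\alpha(p_i,p_j)\qquad\text{for all }0\le i<j\le m.
\end{equation}
Condition (b) reads $y_m\le N$, and the inequality in (c) reads
$y_i>y_{i-1}$.

Let $S$ be a smallest witness for $K$, and put $y_i=|S\cap(0,p_i]|$. Then
\eqref{eq:y}, (b) and (c) hold. It remains to bound the $\delta_i$. Let
$\alpha_i=\alpha(p_{i-1},p_i)$. We may replace the part of $S$ in the
$i$th segment by the two end values of the segment and $\alpha_i$ values
that hit the required intervals inside it. The result is again a
witness, because every other interval that meets the segment contains
one of its ends. So $\alpha_i\le y_i-y_{i-1}\le\alpha_i+2$. Since
$h_i-h_{i-1}\in\{\alpha_i,\alpha_i+1\}$, we get $-1\le\delta_i\le2$.

Conversely, let $\delta$ satisfy (a)--(c). For $0\le v\le d$ define
\[Y(v)=\max\{y_i+\alpha(p_i,v):p_i\le v\}.\]
The function $Y$ is nondecreasing and integral, and $Y(p_i)=y_i$
by~\eqref{eq:y}. Thus $S=\{v\in[d]:Y(v)>Y(v-1)\}$ has at most
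$y_m-y_0\le N$ elements, and it hits $K$ by~(c). If $(u,v]$ is required,
then $\alpha(p_i,v)\ge\alpha(p_i,u)+1$ whenever $p_i\le u$. Hence
$Y(v)>Y(u)$, and $S$ hits $(u,v]$.
\end{proof}

Condition~\eqref{eq:steady} consists of quadratically many inequalities.
Theorem~\ref{thm:lookup} lets us check them all with linearly many gates.

\begin{lemma}\label{lem:steady}
Given $\theta_0,\dots,\theta_m$, a verifier of size $O(m)$ for the steady
vectors can be computed in time $\Ot(m)$.
\end{lemma}
\begin{proof}
Let $n=m+1$. We may assume $n\ge64$. Put $z_{-1}=0$ and
$\xi_i=z_i+\theta_i$. For $\beta=1,2,4,\dots$, cut $\{0,\dots,m\}$ from
the left into \emph{$\beta$-blocks} of $2^\beta$ consecutive indices,
where the last block may be shorter. Each $2\beta$-block is a union of
$\beta$-blocks, its \emph{children}. The \emph{extreme} indices of a block
are the index with the largest $\xi_i$ and the index with the smallest
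$\xi_i$. The \emph{summary} of a $\beta$-block $\{s,\dots,s'\}$ consists
of $z_{s'}-z_{s-1}$ and, for each extreme index $i$, the offset $i-s$ and
the number $z_i-z_{s-1}$. It has $O(\beta)$ bits.

For growing $\beta$, the verifier computes the summaries of all
$\beta$-blocks and checks \eqref{eq:steady} for all pairs inside a
$\beta$-block. For $\beta=1$ this takes $O(1)$ gates per block. For each
$\beta$ with $2^\beta<n$, one round passes from $\beta$ to $2\beta$. After
the last round there is only one block.

Consider a $2\beta$-block $Q$ with first index $s$. The \emph{rank} of
$i\in Q$ is the $2\beta$-bit number
$\mathrm{rk}(i)=|\{j\in Q:\theta_j<\theta_i\}|$, and its \emph{key} is
$(z_i-z_{s-1},\mathrm{rk}(i))$. For $i,j\in Q$, we have $\xi_i<\xi_j$ if
and only if the key of $i$ is lexicographically smaller than the key
of~$j$. To test $\xi_i<\xi_j+1$, we first add $1$ to the first component
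of the key of~$j$.

Suppose that the ranks of the extreme indices of all children are
available. We process the children from left to right. A running sum
gives the keys of their extreme indices, and we maintain the largest and
the smallest key seen so far, together with their indices. For each child
after the first, we check that the largest $\xi_i$ in the earlier
children is less than one plus the smallest $\xi_j$ in this child. This
covers exactly the pairs in $Q$ that lie in different children, and it
also yields the summary of~$Q$. The cost is $O(\beta)$ gates per child.
Over all rounds it is $\sum_\beta O(\beta n/2^\beta)=O(n)$.

It remains to supply the ranks. For a fixed child, each bit of
$\mathrm{rk}(i)$ is a Boolean function of the $\beta$-bit offset of $i$ in
that child; we set it to $0$ on unused offsets. This function does not
depend on~$\delta$. A round thus needs the values of
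$q=4\beta\lceil n/2^\beta\rceil\le8\beta n/2^\beta$ fixed functions. The
verifier guesses these values and checks them by
Theorem~\ref{thm:lookup}.

In the at most $14$ rounds with $\beta<2^{14}$ we take $\ell=1$, at a
cost of $O(n)$. In the other rounds, let $\ell$ be the largest power of
two not exceeding $\min\{\beta^2,(\log n)/6\}$. Then
$20\log^2\ell\le80\log^2\beta\le\beta$, so the theorem applies. The cost
is
\[O\Bigl(\frac{\beta n}{\ell}+8^\ell\Bigr)
=O\Bigl(\frac n\beta+\frac{\beta n}{\log n}+\sqrt n\Bigr).\]
As $\beta$ ranges over powers of two below $\log n$, each of the three
terms sums to $O(n)$. In each round, sorting gives the truth tables in
time $\Ot(n)$, and the construction of Theorem~\ref{thm:lookup} takes
time $\Ot(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
Compute the labels of Lemma~\ref{lem:labels} and the segments. The
verifier guesses $\delta$ and checks the conditions of
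Lemma~\ref{lem:char}. For (a) it uses Lemma~\ref{lem:steady}. For (b) it
computes $z_m$ by a balanced tree of adders, which has
$\sum_{j\geq 1}O(jm/2^j)=O(m)$ gates, and compares it with a constant. For
(c), let $e_i=1$ if $\delta_i+h_i-h_{i-1}\ge1$, and $e_i=0$ otherwise.
This bit is a fixed function of the two bits of $\delta_i$. By
Lemma~\ref{lem:ranges}, $O(m+t)$ gates determine which optional intervals
contain a segment with $e_i=1$. The verifier checks that all members of
$K$ do. Since $m\le2t+1$, the bounds on size and time follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance $\II$ defines an interval system with $t\le2k$. It is
consistent if and only if some feasible subfamily contains an interval of
every variable that has holes. Adding $O(k)$ gates to the verifier of
Theorem~\ref{thm:system} therefore gives a circuit of size $O(k)$ that is
satisfiable if and only if $\II$ is consistent.

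With one propositional variable per node, we turn the circuit into an
equisatisfiable 3CNF formula with $v=O(k)$ variables and $c=O(k)$
clauses. The textbook reduction~\cite{GJ79} produces, in linear time, a
graph with $2v+3c$ vertices and $v+6c$ edges that has a vertex cover of
size at most $v+2c$ if and only if the formula is satisfiable. Let $\II'$
have the vertices as values, in any order, the edges as domains, and the
bound $v+2c$. Each domain has two values and thus at most one hole.
\end{proof}

If strictly linear time is required, as in~\cite{GS14}, we lose only a
polylogarithmic factor in the size.

\begin{corollary}\label{cor:linear}
For \AMNV constraints with $k$ holes, a kernel of size $\Ot(k)$ can be
computed in time $O(|\II|)$.
\end{corollary}
\begin{proof}
Let the algorithm of Theorem~\ref{thm:main} run in time
$O(|\II|+k\log^ck)$. Run it if $|\II|\ge k\log^ck$, and return $\II$
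otherwise.
\end{proof}

The step to \NV follows~\cite{BHHKW06,GS14}.

\begin{corollary}\label{cor:nvalue}
The consistency problem for \NV constraints with $k$ holes has a kernel
with $O(k)$ variables, $O(k)$ values and $O(k)$ holes.
\end{corollary}
\begin{proof}
Reassigning one variable changes the number of distinct values by at
most one. So the attainable numbers form an interval. Its maximum $N^+$
is the size of a maximum matching between the variables and the values in
their domains, which we compute in polynomial time. If $\dom(N)$ has no
element that is at most $N^+$, we return a fixed inconsistent constraint.
Otherwise let $N^*$ be the largest such element. The constraint is
consistent if and only if \AMNV with bound $N^*$ is.
Theorem~\ref{thm:main} reduces the latter to an instance of size $O(k)$
with a bound $N'=O(k)$. We return it as an \NV constraint with
$\dom(N)=\{1,\dots,N'\}$.
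\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reduced the kernel size for \AMNV and \NV from quadratic to
linear in the number of holes. Unless $\mathrm{P}=\mathrm{NP}$, this
settles the order of the kernel size for \AMNV when variables, values and
holes are all counted. We make no optimality claim for the number of
bits, or for the number of variables or values alone.

Two questions remain. The first is whether size $O(k)$ can be reached in
time $O(|\II|)$. The second is whether there is a subquadratic kernel
that never increases the number of holes. By
Proposition~\ref{prop:quad}, such a kernel cannot always preserve both
the order of the optional intervals and their feasible subfamilies.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:lookup}}\label{app:lookup}

The proof has two steps. First we store a table of $\ell$-bit words with
$O(1)$ gates per word, so that many words can be read at once as long as
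no two of them are in conflict. Then we use a code to avoid the
conflicts.

Let $\ell\ge4$ be a power of two and let $n$ be a multiple of~$\ell$.
Divide $[n]$ into \emph{cells} of $\ell$ consecutive positions. A
\emph{$w$-marking} of $[n]$ is a partial function $A:[n]\to\{0,1\}^w$ that
is defined on at most one position per cell. We call $A(u)$ the
\emph{color} of $u$, and write $A(u)=\bot$ if it is undefined. The
positions with a color form the \emph{support}. A circuit represents a
marking by one \emph{record} per cell. The record consists of a bit that
says whether the cell is used, an offset of $\log\ell$ bits, and a color.
The offset and color of an unused cell are ignored. Thus every setting of
the records represents a marking.

\begin{lemma}\label{lem:table}
Let $g=\ell^{\log\ell}$ and $T:[n]\to\{0,1\}^\ell$. There are a graph $H$
on $[n]$ of maximum degree at most $2\ell g^2$ and a verifier of size
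$O(n+g4^\ell)$, whose input is an $\ell$-marking $A$ of $[n]$, with the
following properties.
\begin{enumerate}
\item[(i)] If $A$ is accepted, then $A$ agrees with $T$ on its support.
\item[(ii)] If $A$ agrees with $T$ on its support, and the support is
  independent in $H$, then $A$ is accepted.
\end{enumerate}
The verifier can be computed in time $(n+g4^\ell)\,\ell^{O(1)}$.
\end{lemma}

\begin{proof}
Let $r=\log\ell$, $G=[\ell]^r$, $M=4^\ell$ and $U=[M]$, so that $|G|=g$.
We pad the table and split it into parts of length $gM$, which are
treated separately. It then suffices to achieve size $O(gM)$ for $n=gM$.
We identify $[n]$ with $G\times U$, so that $A$ consists of one marking
of $U$ for each $i\in G$.

For each $i\in G$, sorting gives a permutation $\pi_i$ of $U$ and a
nondecreasing function $\varphi_i:U\to\{0,1\}^\ell$ with
$T(i,u)=\varphi_i(\pi_i(u))$. We think of $(i,u)$ as an \emph{arc} with
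\emph{index} $i$ from $u$ to $\pi_i(u)$. For markings $A,B$ of $U$ and a
permutation $\pi$, we write $B=\pi A$ if $B(\pi(u))=A(u)$ for all
$u\in U$, including those with $A(u)=\bot$. For $w$-markings, this can be
checked with $O(Mw)$ gates: expand every record into the $\ell$ entries of
its cell, and compare the entries at $u$ and $\pi(u)$. We call this the
\emph{direct test}.

We want to carry the colors of $A$ along the arcs and compare them with
the $\varphi_i$. However, we can afford the direct test for all $\pi_i$
only when colors have constant length. So we send half of a color along
its own arc, send the other half on a detour through idle arcs, and
repeat.

\medskip\noindent\emph{Construction.}
For $\tau\in[r]$, a \emph{$\tau$-line} is a sequence $i_1,\dots,i_\ell$ of
indices that agree outside coordinate $\tau$, where $i_s$ has $s$ in that
coordinate. A \emph{$\tau$-path} on this line is a sequence of arcs
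$(i_1,u_0),\dots,(i_\ell,u_{\ell-1})$ with $u_s=\pi_{i_s}(u_{s-1})$ for
$s\in[\ell]$. For fixed $\tau$, every arc lies on exactly one $\tau$-path.

Let $w_\tau=2^\tau+4$ for $0\le\tau\le r$. For every $\tau$ and every
$i\in G$, the verifier has two $w_\tau$-markings $A_i^\tau$ and
$B_i^\tau$ of~$U$. The markings $A_i^r$ are the input, with four zeros
appended to each color. All others are guessed. We call \emph{level}
$\tau$ \emph{correct} if $B_i^\tau=\pi_iA_i^\tau$ for all $i\in G$.

For $\tau\ge1$ we have $w_{\tau-1}=w_\tau/2+2$. In the tests that link
levels $\tau$ and $\tau-1$, we read a color of level $\tau$ as a pair
$(c,c')$ of strings of length $w_\tau/2$. We read a color of level
$\tau-1$ as a two-bit flag followed by one such string. Three of the four
flags are named $\pre$, $\main$ and $\post$. The verifier performs the
following tests.

\begin{enumerate}
\item[(T1)] Level $0$ is correct. This is checked by direct tests.
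\item[(T2)] For all $i\in G$ and all $v$ in the support of $B_i^r$, the
  first $\ell$ bits of $B_i^r(v)$ equal $\varphi_i(v)$.
\item[(T3)] For each $\tau\in[r]$ and each $\tau$-line
  $i_1,\dots,i_\ell$, write $A_s,B_s$ for $A_{i_s}^\tau,B_{i_s}^\tau$, and
  $A'_s,B'_s$ for $A_{i_s}^{\tau-1},B_{i_s}^{\tau-1}$. The verifier guesses
  markings $Z_0,\dots,Z_\ell$ of $U$ whose colors consist of a
  \emph{state} bit and a \emph{message} of $w_\tau/2$ bits. For all
  $s\in[\ell]$ and $u,v\in U$, it checks that each of the two triples in
  the following table has one of the four listed forms. The two triples
  are checked separately, each with its own $c$ and $c'$.
\[
\begin{array}{l@{\qquad}ccc@{\qquad\quad}ccc}
\toprule
&Z_{s-1}(u)&A'_s(u)&A_s(u)&Z_s(v)&B'_s(v)&B_s(v)\\
\midrule
\mathsf{idle}&\bot&\bot&\bot&\bot&\bot&\bot\\
\pre&(0,c')&(\pre,c')&\bot&(0,c')&(\pre,c')&\bot\\
\main&(0,c')&(\main,c)&(c,c')&(1,c')&(\main,c)&(c,c')\\
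\post&(1,c')&(\post,c')&\bot&(1,c')&(\post,c')&\bot\\
\bottomrule
\end{array}
\]
\item[(T4)] For each line as in (T3), after the state bits are deleted,
  $Z_\ell=(\pi_{i_\ell}\circ\dots\circ\pi_{i_1})Z_0$. This is checked by
  a single direct test for the composed permutation.
\end{enumerate}

\noindent\emph{Size.}
Test (T1) takes $O(gM)$ gates, as $w_0=5$. In (T2), a cell on which
$\varphi_i$ is constant takes $O(\ell)$ gates. Since $\varphi_i$ is
nondecreasing, there are fewer than $2^\ell$ other cells for each $i$, and
each takes $O(\ell^2)$ gates. The total is $O(g(M+2^\ell\ell^2))=O(gM)$.

In (T3), checking a triple at all positions of a cell involves just three
records. Either all three are unused, or the first two are used, all used
ones have the same offset, and the entries at this offset fit one of the
last three rows. This takes $O(w_\tau+\log\ell)$ gates. So (T3) and (T4)
together take $O(M(w_\tau+\log\ell))$ gates per $\tau$-line. There are
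$g/\ell$ such lines, and $\sum_{\tau\le r}(w_\tau+\log\ell)=O(\ell)$.
Hence the total is again $O(gM)$. The same count covers the guessed bits.
To build the verifier we only need to sort and to compose permutations,
which takes time $gM\ell^{O(1)}$.

\begin{claim}\label{cl:up}
If all tests succeed and level $\tau-1$ is correct, then level $\tau$ is
correct.
\end{claim}
\begin{proof}
Fix a $\tau$-path, with $u_0,\dots,u_\ell$ as above. We have to show that
$A_s(u_{s-1})=B_s(u_s)$ for every step $s\in[\ell]$. By assumption,
$A'_s(u_{s-1})=B'_s(u_s)$. So the two triples of step $s$, taken at
$u=u_{s-1}$ and $v=u_s$, belong to the same row. If this row is not
$\main$, then $A_s(u_{s-1})=\bot=B_s(u_s)$.

Suppose that step $s$ has row $\main$. At every step the two $Z$-entries
are both defined or both undefined, so all of
$Z_0(u_0),\dots,Z_\ell(u_\ell)$ are defined. A step with row $\pre$ or
$\post$ preserves the state and the message, and a step with row $\main$
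changes the state from $0$ to~$1$. Thus $s$ is the only step with row
$\main$. The first halves of $A_s(u_{s-1})$ and $B_s(u_s)$ agree because
$A'_s(u_{s-1})=B'_s(u_s)$. Their second halves equal the messages of
$Z_0(u_0)$ and $Z_\ell(u_\ell)$, respectively, and these agree by~(T4).
\end{proof}

If all tests succeed, then level $r$ is correct by (T1) and
Claim~\ref{cl:up}. By (T2), every $(i,u)$ in the support of $A$ then has
color $\varphi_i(\pi_i(u))=T(i,u)$. This proves~(i).

\medskip\noindent\emph{The graph $H$.}
For an arc $e$, let $\Phi_r(e)=\{e\}$, and let $\Phi_{\tau-1}(e)$ be the
union of the $\tau$-paths that meet $\Phi_\tau(e)$. Downward induction on
$\tau$ gives the following fact.
\begin{quote}
$(*)$\quad $\Phi_\tau(e)$ consists of exactly one arc for each index that
agrees with the index of $e$ in coordinates $1,\dots,\tau$.
\end{quote}
In particular, $|\Phi_0(e)|=g$. Moreover, an arc $e_0$ lies in
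$\Phi_0(e)$ for at most $g$ arcs~$e$. Indeed, there must be a sequence
$e_0,e_1,\dots,e_r=e$ in which $e_\tau$ lies on the $\tau$-path through
$e_{\tau-1}$, and each step has $\ell$ choices.

Call two arcs $(i,u)$ and $(i,u')$ with the same index \emph{close} if
$u,u'$ lie in one cell or $\pi_i(u),\pi_i(u')$ lie in one cell. An arc is
close to at most $2\ell$ arcs, itself included. Two distinct arcs $e,e'$
are adjacent in $H$ if some arc of $\Phi_0(e)$ is close to some arc of
$\Phi_0(e')$. The maximum degree of $H$ is at most $g\cdot2\ell\cdot g$.

Now let $A$ be as in (ii), let $F$ be its support, and put
$F_\tau=\bigcup_{e\in F}\Phi_\tau(e)$. Then
$F=F_r\subseteq\dots\subseteq F_0$.

\begin{claim}\label{cl:free}
No two distinct arcs of $F_0$ are close. For $\tau\in[r]$, every
$\tau$-path contains at most one arc of $F_\tau$.
\end{claim}
\begin{proof}
Distinct arcs of one set $\Phi_0(e)$ have different indices by~$(*)$. Arcs
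of $\Phi_0(e)$ and $\Phi_0(e')$, for distinct $e,e'\in F$, are not close
because $F$ is independent. This proves the first statement, and it also
shows that these two sets are disjoint.

By $(*)$, the indices in $\Phi_\tau(e)$ all agree in coordinate $\tau$, so
a $\tau$-path contains at most one arc of $\Phi_\tau(e)$. A $\tau$-path
that met both $\Phi_\tau(e)$ and $\Phi_\tau(e')$ would lie in
$\Phi_0(e)\cap\Phi_0(e')$, which is empty.
\end{proof}

We choose the guesses for $\tau=r,\dots,0$ so that level $\tau$ is correct
and $A_i^\tau$ has support $\{u:(i,u)\in F_\tau\}$. First put
$B_i^r=\pi_iA_i^r$, which satisfies~(T2). Given level $\tau\ge1$, consider
each $\tau$-path. If it avoids $F_\tau$, use the row $\mathsf{idle}$ at
every step. Otherwise, by Claim~\ref{cl:free}, it contains exactly one arc
of $F_\tau$, say at step $s$ and with color $(c,c')$. With these $c$ and
$c'$, use the row $\pre$ before step $s$, the row $\main$ at step $s$, and
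the row $\post$ after it. This defines level $\tau-1$ and the $Z_s$. Tests
(T3) and (T4) are satisfied, and level $\tau-1$ is correct and uses exactly
the arcs of $F_{\tau-1}$.

All the $A_i^\tau$ and $B_i^\tau$ so defined are markings, by the first
part of Claim~\ref{cl:free}. So are the $Z_s$, since $Z_{s-1}$ has the
same support as $A'_s$, and $Z_\ell$ has the same support as $B'_\ell$.
Finally, level $0$ is correct, so (T1) holds. This proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lookup}]
If $\ell<512$, one multiplexer per function suffices. So let
$\ell\ge512$, and let $g=\ell^{\log\ell}$ and $\Delta=2\ell g^2$. Let $a$
be the power of two with $3\log^2\ell\le a<6\log^2\ell$, and put $P=2^a$.
Then $a$ divides $\ell$, because $6\log^2\ell\le\ell$. Also $P\ge2\Delta$,
because $\log(2\Delta)=2+\log\ell+2\log^2\ell\le a$. Put
\[\beta_0=3(a-2)+\log\ell,\qquad\text{so that}\qquad
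\beta_0\le20\log^2\ell\le\beta\quad\text{and}\quad
P^3=64\cdot2^{\beta_0}/\ell.\]
We may assume that $\beta=\beta_0$. Otherwise, split each $f_j$ into
$2^{\beta-\beta_0}$ functions by fixing its first $\beta-\beta_0$ bits.
Guess and verify the values of all of them on the last $\beta_0$ bits of
$x_j$, and select the right one by a multiplexer. This leaves the total
length of the truth tables unchanged and adds $O(1)$ gates per new
function. Our aim is now a verifier of size $O(qP^3+8^\ell)$.

\medskip\noindent\emph{Encoding.}
Let $\FF$ be the field with $P$ elements, and fix $E\subseteq\FF$ with
$|E|=P/4$. We identify $\{0,1\}^\ell$ with $\FF^{\ell/a}$. Cut the truth
table of $f_j$ into words of $\ell$ bits and regard it as a map
$E^3\to\FF^{\ell/a}$. The argument $x_j$ then specifies a point
$b_j\in E^3$ and one bit of the word stored there. Interpolation extends
the map to a polynomial map $\hat f_j:\FF^3\to\FF^{\ell/a}$ of degree less
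than $P/4$ in each variable. Its total degree is less than $P-1$. Every
univariate polynomial of degree less than $P-1$ sums to zero over~$\FF$.
As $\FF$ has characteristic two, we obtain
\begin{equation}\label{eq:line}
\hat f_j(b_j)=\sum_{\lambda\in\FF\setminus\{0\}}
\hat f_j\bigl(b_j+\lambda(1,y,z)\bigr)
\qquad\text{for every \emph{direction} }(y,z)\in\FF^2.
\end{equation}
For each $\mu\in\FF$, define a table $T_\mu$ on $[q]\times\FF^2$ by
$T_\mu(j,u,v)=\hat f_j(\mu,u,v)$, with the positions in lexicographic
order. Since $\ell$ divides $P^2$, the positions with a given $j$ form
$P^2/\ell$ whole cells. Apply Lemma~\ref{lem:table} to each $T_\mu$, and
let $H_\mu$ be the resulting graph.

\medskip\noindent\emph{The verifier.}
For each $j$, the verifier guesses a direction. For each $\mu$ other than
the first coordinate of $b_j$, the sum in~\eqref{eq:line} involves exactly
one point $(\mu,u,v)$. The verifier computes this point, and marks the
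position $(j,u,v)$ of $T_\mu$ with a guessed word. In the remaining table
it marks no position for~$j$. It runs the verifiers of
Lemma~\ref{lem:table} on the $P$ resulting markings. Finally, for each
$j$, it adds up the guessed words, selects the bit specified by $x_j$, and
compares it with the claimed value of $f_j(x_j)$.

For a pair $(j,\mu)$, the field arithmetic takes $a^{O(1)}$ gates, writing
the $P^2/\ell$ records takes $O(P^2)$ gates, and adding the word takes
$O(\ell)$ gates. This is $O(P^2)$ in all. The verifiers for the tables
have total size $O(qP^3+Pg4^\ell)$. Since $Pg\le2^{7\log^2\ell}=O(2^\ell)$,
the whole verifier has size $O(qP^3+8^\ell)$.

\medskip\noindent\emph{Correctness.}
If the verifier accepts, then all guessed words are right by
Lemma~\ref{lem:table}(i). So all claimed values are right
by~\eqref{eq:line}.

Conversely, fix $x_1,\dots,x_q$ and suppose that the claimed values are
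right. Consider the graph whose vertices are the pairs of a number
$j\in[q]$ and a direction. Two vertices with different $j$ are adjacent
if, for some $\mu$, they would mark positions that are adjacent in
$H_\mu$. A vertex marks fewer than $P$ positions, and each of these has at
most $\Delta$ neighbors in its graph. Each position of each table is
marked by at most one vertex, because distinct lines through $b_j$ meet
only in~$b_j$. So the maximum degree is at most $P\Delta$. For each $j$
there are $P^2\ge2P\Delta$ vertices. By Theorem~\ref{thm:haxell}, we can
choose one direction for each $j$ so that the chosen vertices are
independent. Each $j$ marks at most one position of each table, so the
marked positions of $T_\mu$ are independent in $H_\mu$. With these
directions and the true words as guesses, the verifier accepts by
Lemma~\ref{lem:table}(ii).

\medskip\noindent\emph{Running time.}
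The directions are guessed by the verifier, so the construction computes
neither them nor the graphs~$H_\mu$. Exhaustive search finds an
irreducible polynomial defining $\FF$ in time $2^{O(a)}=O(8^\ell)$.
Univariate interpolation and evaluation at up to $P$ points take
$P(\log P)^{O(1)}$ field operations~\cite[Chapter~10]{GG13}. Applying them
along the three axes in turn gives all values of one $\hat f_j$ in time
$P^3\ell^{O(1)}$. Together with Lemma~\ref{lem:table}, the total time is
$(qP^3+8^\ell)\,\ell^{O(1)}$, as required.
\end{proof}

\end{document}
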